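\documentclass[review,12pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath,mathrsfs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asu}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{col}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{propo}{Proposition}
\newtheorem{nota}{Notation}
\newcommand{\F}{\mathscr{F}}
\newcommand{\Nb}{\mathscr{N}}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{Sharp memory bounds for analytic adaptive synchronization algorithms with an invariant left eigenvector on directed networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lu, Liu and Chen synchronize directed networks by adaptive weights that preserve the left null eigenvector of the coupling matrix. Their algorithm has one state per link, but needs to use each link in both directions. We determine the worst-case cost of this invariance when coupling and communication must follow the given directions. Consider real-analytic algorithms that keep the eigenvector exactly invariant and, for identity inner coupling, synchronize all smooth globally Lipschitz node dynamics with bounded nonnegative weights. On the directed ring of $m$ nodes, every such algorithm has at least $B(m)=\sum_{k=1}^{m}\lceil\log_2k\rceil$ states. Conversely, $B(m)+2m-1$ states suffice on every strongly connected network, under a generalized QUAD condition. The worst-case cost is therefore $m\log_2m+O(m)$, and it is $m\log_2R+O(m)$ among networks of radius at most $R$. Analyticity cannot be weakened to smoothness: with a common clock, a smooth periodic algorithm needs only three states per node.
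\end{abstract}

\end{frontmatter}

\section{Introduction}

A network of $m$ identical systems with adjustable coupling weights is described by
\begin{equation}\label{model}
\dot z^i(t)=\F(z^i(t))+\sum_{j\in\Nb(i)}w_{ij}(t)\Gamma[z^j(t)-z^i(t)],\quad i=1,\cdots,m,
\end{equation}
where $z^i\in\mathbb R^n$, $\Gamma\in\mathbb R^{n\times n}$, and $\Nb(i)$ is the set of nodes that node $i$ can hear. Let $W(t)=(w_{ij}(t))$, with diagonal entries chosen to make the row sums zero.

For a constant matrix $W=cL$, the analysis in \cite{LC} rests on the positive vector $\theta$ with $\theta^TL=0$. If an adaptive algorithm maintains $\theta^TW(t)=0$, the same Lyapunov function remains available. For linear $\F$, the mean $\sum_i\theta_iz^i$ then follows the uncoupled dynamics, so adaptation does not move the consensus trajectory.

In \cite{LiuChen}, this invariance holds because $W(t)=c(t)L$, with one gain computed from the whole network. Lu, Liu and Chen \cite{LLC} proposed the distributed law
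\begin{equation}\label{LLC}
\dot w_{ij}=\theta_i^{-1}E_{ij},\quad j\in\Nb(i),\qquad E_{ij}=[z^i-z^j]^TP\Gamma[z^i-z^j],
\end{equation}
where $P$ is the matrix in the QUAD condition. It gives
\[
\sum_{i=1}^m\theta_i\dot w_{ij}=\sum_{i:\,j\in\Nb(i)}E_{ij}-\sum_{k\in\Nb(j)}E_{jk}.
\]
The right side vanishes for symmetric neighborhoods, but on a directed ring it equals $E_{j-1,j}-E_{j,j+1}$. Thus the invariance in \cite[Lemma 3]{LLC} requires opening a reverse link beside each one-way link. We ask whether another distributed law can avoid the reverse links, and how many states it needs.

Earlier work does not answer this question. The protocol of \cite{Li} for linear agents on directed graphs uses one gain per node, but does not aim at invariance. Weight-balancing algorithms \cite{Rikos} reach balance after a transient. A prescribed network structure can obstruct a linear realization or raise its order \cite{Lessard,Yuan}; those results concern a given transfer function, whereas here the designer may choose a nonlinear, time-varying law freely. We know of no earlier superlinear lower bound on the number of states of an adaptive synchronization algorithm.

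In this paper, we answer the question for real-analytic laws, a class that contains all polynomial laws such as (\ref{LLC}). Let $\Gamma=I_n$, and require synchronization with bounded nonnegative weights for every smooth globally Lipschitz $\F$. Then exact invariance costs at least $\log_2m-1$ states per node, on average, on the directed ring (Theorem \ref{lower}). On the two-way ring, (\ref{LLC}) uses two. We also construct a polynomial algorithm for every strongly connected network, whose order exceeds the lower bound for the ring by less than two states per node (Theorem \ref{upper}). Finally, we show that the lower bound fails for smooth laws (Theorem \ref{smooth}).

\section{Basic definitions and known facts}

Throughout, $m\ge2$, and $L=(l_{ij})$ has nonnegative off-diagonal entries and zero row sums. There is a link $j\to i$ if $j\in\Nb(i)=\{j\ne i:l_{ij}>0\}$. The graph is strongly connected. Hence there is a unique $\theta$ with $\theta^TL=0$ and $\sum_i\theta_i=1$, and all $\theta_i$ are positive \cite{LC}.

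\begin{nota}
We write $\Nb[i]=\Nb(i)\cup\{i\}$ and $x_+=\max\{x,0\}$. The radius of the graph is the least $R$ such that some node reaches every node by a directed path of length at most $R$.
\end{nota}

\begin{asu}\label{quad}
The matrix $P$ is symmetric positive definite, $P\Gamma$ is symmetric positive semidefinite, $\F$ is locally Lipschitz, and there are $\kappa,\eta>0$ such that, for all $x,y\in\mathbb R^n$,
\[
[x-y]^TP[\F(x)-\F(y)]\le\kappa[x-y]^TP\Gamma[x-y]-\eta\|x-y\|^2.
\]
\end{asu}

This inequality is the form in which the generalized QUAD condition is used in \cite{LLC}. If $P=\Gamma=I_n$, every globally Lipschitz $\F$ satisfies Assumption \ref{quad}.

\begin{defi}\label{alg}
A distributed adaptive algorithm gives node $i$ a state $\xi^i\in\mathbb R^{d_i}$, and has the form
\begin{equation}\label{ctrl}
\left\{\begin{array}{l}
\dot\xi^i=f_i\big(t,(\xi^j,z^j)_{j\in\Nb[i]}\big),\quad \xi^i(0)=\xi^i_0,\\
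w_{ij}=g_{ij}(t,\xi^i),\quad j\in\Nb(i).
\end{array}\right.
\end{equation}
The maps $f_i,g_{ij}$ are smooth and everywhere defined. These maps and the values $\xi^i_0$ may depend on $L,P,\Gamma$, but not on $\F$ or $z(0)$. The order of the algorithm is $\sum_id_i$. The algorithm is analytic if all $f_i,g_{ij}$ are real-analytic in all their arguments.
\end{defi}

Thus a node may know the whole graph and the time, and may read every state of its in-neighbors.

\begin{defi}
The algorithm is admissible for $\F$ if, for every $z(0)$, the solution of (\ref{model}), (\ref{ctrl}) exists on $[0,\infty)$, the link weights are nonnegative and bounded, $\theta^TW(t)=0$ for all $t\ge0$, and $z^i(t)-z^j(t)\to0$ for all $i,j$.
\end{defi}

\begin{defi}
A one-way chain is a list of $q\ge2$ distinct nodes, numbered $1,\cdots,q$, such that each has exactly one in-neighbor and one out-neighbor, and $\Nb(i)=\{i+1\}$ for $i<q$.
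\end{defi}

The directed ring is a one-way chain with $q=m$. Our bounds involve the worst-case number of comparisons in merge sort.

\begin{propo}[see {\cite[Section 5.3.1]{Knuth}}]
The numbers $B(N)=\sum_{k=1}^N\lceil\log_2k\rceil$ satisfy $B(N)=N\lceil\log_2N\rceil-2^{\lceil\log_2N\rceil}+1$ and, for $N\ge2$,
\begin{equation}\label{rec}
B(N)=B(\lceil N/2\rceil)+B(\lfloor N/2\rfloor)+N-1.
\end{equation}
\end{propo}

The closed formula gives $N\log_2N-N+1\le B(N)\le N\log_2N$. The sequence $B$ is convex, so (\ref{rec}) implies
\begin{equation}\label{sub}
B(x+y)\le B(x)+B(y)+x+y-1,\qquad x,y\ge1.
\end{equation}

\section{Lower bound analysis for distributed adaptive algorithms with one-way links}

\begin{thm}\label{lower}
Let $n\ge1$ and $\Gamma=I_n$. Suppose that an analytic algorithm is admissible for every smooth globally Lipschitz $\F$. Then every one-way chain $1,\cdots,q$ satisfies
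\[
d_1+\cdots+d_q\ge B(q)\ge q\log_2q-q+1.
\]
\end{thm}

Invariance forces all nodes of the chain to produce the same signal, although information reaches them through different numbers of integrators. Two lemmas count the states needed to compensate for this difference.

\begin{lem}\label{count}
Let $h_1,\cdots,h_N$ be nonnegative integers such that
\begin{equation}\label{window}
\sum_{j=a}^{e}\big(h_j-(e-j)\big)_+\ge e-a+1,\qquad 1\le a\le e\le N.
\end{equation}
Then $\sum_jh_j\ge B(N+1)$.
\end{lem}

\begin{proof}
For an interval $[a,e]$ with $s=e-a+1\ge0$ elements, put
\[
S(a,e)=s+\sum_{j=a}^e\min\{h_j,e-j\}.
\]
By (\ref{window}), $\sum_{j=a}^eh_j\ge S(a,e)$. It suffices to prove $S(a,e)\ge B(s+1)$, which we do by induction on $s$.

For $s=0$, both sides are zero. For $s\ge1$, (\ref{window}) shows that some $j\in[a,e]$ has $h_j>e-j$. Take the smallest such $j$. Then
\begin{align*}
S(a,e)&=s+\sum_{i=a}^{j-1}h_i+S(j+1,e)\\
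&\ge s+S(a,j-1)+S(j+1,e)\\
&\ge s+B(j-a+1)+B(e-j+1)\ge B(s+1),
\end{align*}
where the last step is (\ref{sub}).
\end{proof}

\begin{lem}\label{dim}
Let $\mathcal X=\mathcal X_1\oplus\cdots\oplus\mathcal X_N$ be a finite-dimensional vector space over a field $\mathbb K$, and put $\mathcal X_{N+1}=0$. Let $D:\mathcal X\to\mathcal X$ be additive, with
\begin{equation}\label{leib}
D\mathcal X_i\subseteq\mathcal X_i+\mathcal X_{i+1},\qquad
D(\alpha r)\in\alpha Dr+\mathbb Kr\quad(\alpha\in\mathbb K,\ r\in\mathcal X).
\end{equation}
Suppose that there are $C_i\in\mathcal X_i$, a linear map $\Pi$ defined on $\mathcal X$, and linearly independent vectors $\omega_0,\cdots,\omega_{N-1}$ such that
\[
\Pi(D^kC_i)=\omega_k\quad\text{whenever } i+k\le N.
\]
Then $\dim\mathcal X\ge B(N+1)$.
\end{lem}

\begin{proof}
Put $C_{N+1}=0$ and $r_j=C_j-C_{j+1}$. Let $M_a$ be the span of all $D^kr_j$ with $j\ge a$ and $k\ge0$, and let $M_{N+1}=0$. By (\ref{leib}), each $M_a$ is $D$-invariant. Let $h_j$ be the least $h\ge0$ such that
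\[
D^hr_j\in M_{j+1}+\mathrm{span}\{r_j,\cdots,D^{h-1}r_j\}.
\]
For $h=h_j$, the space on the right is $D$-invariant and contains $r_j$, so it equals $M_j$. Therefore
\begin{equation}\label{basis}
\{D^kr_j:\ a\le j\le N,\ 0\le k<h_j\}
\end{equation}
is a basis of $M_a$. In particular, $\dim\mathcal X\ge\sum_jh_j$.

Fix $1\le a\le e\le N$. Let $\Psi$ be the projection onto $\mathcal X_1\oplus\cdots\oplus\mathcal X_e$, followed by $\Pi$. We have $C_a=\sum_{j\ge a}r_j\in M_a$, and $\Psi(D^kC_a)=\omega_k$ for $0\le k\le e-a$. Hence
\[
\dim\Psi(M_a)\ge e-a+1.
\]
The vector $D^kr_j$ is supported in blocks $j,\cdots,j+k+1$. If $j>e$, its projection is zero. If $j+k<e$, the projection leaves it unchanged, and $\Psi(D^kr_j)=\omega_k-\omega_k=0$. So at most $\sum_{j=a}^e(h_j-(e-j))_+$ vectors of (\ref{basis}) have a nonzero image. This proves (\ref{window}), and Lemma \ref{count} applies.
\end{proof}

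\begin{proof}[Proof of Theorem \ref{lower}]
For $i\le q$, let $y_i$ be $\theta_i$ times the weight of the only link entering $i$. It is an analytic function of $(t,\xi^i)$. Columns $2,\cdots,q$ of $\theta^TW=0$ say that
\begin{equation}\label{equal}
y_1=y_2=\cdots=y_q.
\end{equation}

\emph{Step 1: the signal $y_1$ responds to the node states.}
Drive (\ref{ctrl}) by an arbitrary smooth signal $z(\cdot)$, and denote the resulting outputs by $y_i[z]$. Repeated differentiation gives
\[
\frac{d^k}{dt^k}y_1[z](0)=Y_k\big(z(0),\dot z(0),\cdots,z^{(k)}(0)\big)
\]
with analytic functions $Y_k$. We claim that some $Y_k$ is not constant.

Suppose otherwise. Take $\F(x)=\lambda[\sin x_1,\cdots,\sin x_n]^T$ with $\lambda>0$. Start from $z^1(0)=[\pi,0,\cdots,0]^T$ and $z^i(0)=-z^1(0)$ for $i\ne1$. The closed loop is analytic, so $y_1$ is analytic on $[0,\infty)$. Its Taylor series at $0$ does not depend on $\lambda$. Hence $y_1$ is the same bounded function for every $\lambda$. By (\ref{equal}), the weights entering nodes $1$ and $2$ are bounded by a constant $M$ independent of $\lambda$.

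The first coordinates $\zeta_i$ of the $z^i$ satisfy
\[
\dot\zeta_i=\lambda\sin\zeta_i+\sum_{j\in\Nb(i)}w_{ij}(t)[\zeta_j-\zeta_i].
\]
The weights are nonnegative, so comparison with the constant solutions $\pm\pi$ gives $|\zeta_i|\le\pi$. Choose $\lambda>2\pi M$. Then $\dot\zeta_1>0$ whenever $\zeta_1=\pi/2$, and $\dot\zeta_2<0$ whenever $\zeta_2=-\pi/2$. Thus $\zeta_1-\zeta_2\ge\pi$ for all $t$, contradicting synchronization. The claim follows.

Since $Y_0$ is constant, there is $k\ge1$ such that $\nabla Y_k\ne0$ on a nonempty open set. Choose a point of that set at which the $z^i(0)$ are distinct and all $\dot z^i(0)$ are nonzero. Let $z_*(t)$ be a polynomial with these derivatives at $0$. A nonzero partial derivative of $Y_k$ gives a node $p$, a coordinate vector $\mathbf e\in\mathbb R^{mn}$ in block $p$, and a monomial $u_0(t)$ such that
\begin{equation}\label{nonzero}
\frac{d^k}{dt^k}\,\frac{\partial}{\partial\delta}\,y_1[z_*+\delta u_0\mathbf e]\ne0
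\quad\text{at }\delta=0,\ t=0.
\end{equation}

\emph{Step 2: equality (\ref{equal}) holds for arbitrary small perturbations of $z_*$.}
Choose $\varepsilon>0$ so small that the response of (\ref{ctrl}) to $z_*$ exists on $[0,\varepsilon]$, and the curves $z_*^i:[0,\varepsilon]\to\mathbb R^n$ are embeddings with disjoint images. For any smooth scalar $u$ and all sufficiently small $|\delta|$, the signal $z=z_*+\delta u\mathbf e$ has the same properties. Let $w_{ij}(t)$ be the weights it produces. On the $m$ disjoint arcs, define
\[
\F(z^i(t))=\dot z^i(t)-\sum_{j\in\Nb(i)}w_{ij}(t)[z^j(t)-z^i(t)],
\]
and extend $\F$ to a smooth, compactly supported map on $\mathbb R^n$. By uniqueness, $z$ and its response form the closed-loop solution for this $\F$ on $[0,\varepsilon]$. The algorithm is admissible for $\F$, so $y_1[z]=\cdots=y_q[z]$ there.

Differentiating at $\delta=0$, we obtain
\begin{equation}\label{lin}
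\dot x=A(t)x+b(t)u,\quad x(0)=0,\qquad C_1(t)x=\cdots=C_q(t)x
\end{equation}
for every smooth $u$. The coefficients are derivatives of (\ref{ctrl}) along the response to $z_*$, so they are analytic and independent of $u$. They have the following block structure:
\begin{itemize}
\item block $(i,j)$ of $A$ is zero unless $j\in\Nb[i]$;
\item block $i$ of $b$ is zero unless $p\in\Nb[i]$;
\item the row $C_i$ is supported in block $i$.
\end{itemize}

\emph{Step 3: the common output has many independent derivatives.}
Let $X(t)$ be a fundamental matrix of $A$. By (\ref{lin}), the kernel
\[
K(t,\tau)=C_i(t)X(t)X(\tau)^{-1}b(\tau)
\]
is independent of $i\le q$ for $\tau\le t$. By analyticity, this holds on the whole square $(0,\varepsilon)^2$. By (\ref{nonzero}), $K$ is not identically zero. Being analytic, it cannot vanish to infinite order along the diagonal. Therefore, for some integer $\nu\ge0$ and some smooth $K_0$,
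\[
K(t,\tau)=(t-\tau)^\nu K_0(t,\tau),\qquad K_0(t,t)\not\equiv0.
\]

Let $\mathbb K$ be the field of quotients of real-analytic functions on $(0,\varepsilon)$. For a row $r$ over $\mathbb K$, put $\mathcal Dr=\dot r+rA$. Put $b_0=b$ and $b_{l+1}=Ab_l-\dot b_l$. Direct differentiation gives
\[
(\mathcal D^kC_i)\,b_l=\partial_t^k(-\partial_\tau)^lK(t,\tau)\big|_{\tau=t}.
\]
This function is independent of $i$. It is zero if $k+l<\nu$, and equals $\nu!\,K_0(t,t)$ if $k+l=\nu$. Define $\Pi(r)=(rb_0,\cdots,rb_\nu)$. The vectors
\[
\omega_k=\Pi(\mathcal D^kC_i),\qquad 0\le k\le\nu,
\]
do not depend on $i$, and their triangular form makes them linearly independent over $\mathbb K$.

We next show that $\nu\ge q-2$. Block $j$ of $\mathcal D^kC_i$ is zero unless $j$ reaches $i$ by a path of length at most $k$. Since $(\mathcal D^\nu C_i)b\ne0$, node $p$ reaches every $i\le q$ by a path of length at most $\nu+1$. If $p<q$, a path from $p$ to $p+1$ must begin with $p,p-1,\cdots,1$ and end with $q,q-1,\cdots,p+1$. If $p\ge q$, a path from $p$ to $1$ must end with $q,q-1,\cdots,1$. In both cases the path contains all $q$ nodes of the chain. Hence $\nu+1\ge q-1$.

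\emph{Step 4: counting the states.}
Take $N=q-1$ and $\mathcal X_i=\mathbb K^{1\times d_i}$ for $i\le N$. Let $D$ be $\mathcal D$ followed by deletion of block $q$. Since $\Nb(i)=\{i+1\}$ for $i\le N$, condition (\ref{leib}) holds, and $D^kC_i=\mathcal D^kC_i$ whenever $i+k\le N$. The vectors $\omega_0,\cdots,\omega_{N-1}$ are independent by Step 3. Lemma \ref{dim} gives $d_1+\cdots+d_{q-1}\ge B(q)$.
\end{proof}

\begin{rem}
The rows $\mathcal D^kC_i$ and columns $b_l$ are the classical observability and controllability vectors of time-varying systems \cite{SM}. The selection of the basis (\ref{basis}) is also standard in linear systems theory \cite{Kailath}. The additional ingredient is inequality (\ref{window}), through which the locality of the algorithm enters.
\end{rem}

\begin{rem}
Some protocols, such as that of \cite{Li}, let the weights depend directly on the measured states. Suppose that $g_{ij}$ may depend analytically on all arguments of $f_i$. Add to each node of the chain one state equal to $\int_0^ty_i$, and use these states as the outputs in the proof. The resulting bound is $d_1+\cdots+d_q\ge B(q)-q$, with the same leading term.
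\end{rem}

\section{A distributed adaptive algorithm of asymptotically optimal order}

In this section, we generate one common gain, as in \cite{LiuChen}, using only the given links. The errors are collected at a root and sent back through equal numbers of filters. Equalizing delays along a shared tree is the idea of zero-skew clock routing \cite{Charikar}. On a path, the layout below is a rectilinear Steiner arborescence \cite{Rao}.

Let $R$ be the radius. Choose a node $o$ and a spanning tree of height $R$ directed away from $o$, and let $\mathrm{par}(i)\in\Nb(i)$ be the parent of $i\ne o$. Choose also a spanning tree directed towards $o$, and let $\mathscr I(i)\subseteq\Nb(i)$ be the in-neighbors of $i$ in this second tree.

A \emph{layout} for a tree with root $o$ and height $H$ is a set $Z$ of pairs $(i,k)$, where $i$ is a node and $k\in\{0,\cdots,H\}$ is called the level, such that:
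\begin{enumerate}
\item[(a)] $(i,0)\in Z$ for every node $i$;
\item[(b)] $(o,H)$ is the only element of level $H$;
\item[(c)] if $(i,k)\in Z$ and $k<H$, then $(i',k+1)\in Z$ for $i'=i$ or $i'=\mathrm{par}(i)$.
\end{enumerate}
Take a smallest layout $Z$ of the first tree, and fix one $i'$ for each pair in (c). Consider the algorithm
\begin{equation}\label{new}
\left\{\begin{array}{ll}
\dot v_i=-v_i+U_i,& i\ne o,\\
\dot x_{o,R}=U_o,\\
\dot x_{i,k}=-x_{i,k}+x_{i',k+1},\quad&(i,k)\in Z,\ k<R,\\
w_{ij}=l_{ij}x_{i,0},& j\in\Nb(i),
\end{array}\right.
\end{equation}
where $v_i(0)=0$, $x_{i,k}(0)=1$, and
\begin{equation}\label{U}
U_i=\sum_{j\in\Nb(i)}E_{ij}+\sum_{j\in\mathscr I(i)}v_j.
\end{equation}
Node $i$ stores the variables with first index $i$. The algorithm is polynomial and time-invariant, and has the form (\ref{ctrl}). Put
\[
B_R(N)=\sum_{k=1}^N\big\lceil\log_2\min\{k,R+1\}\big\rceil\le B(N).
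\]

\begin{thm}\label{upper}
On every strongly connected network of radius $R$, algorithm (\ref{new}) is admissible for every $\F$ satisfying Assumption \ref{quad}. Its link weights start from $l_{ij}$, are nondecreasing and converge. Its order is at most
\[
B_R(m)+m+R\le B(m)+2m-1.
\]
\end{thm}

The proof uses one lemma for the order and one for convergence.

\begin{lem}\label{layout}
A rooted tree with $N$ nodes and height $H\le R$ has a layout with at most $B_R(N)+H+1$ elements.
\end{lem}

\begin{proof}
We use induction on $N$. For $N=1$, take $\{(o,0)\}$. Otherwise, let $o=i_0,i_1,\cdots,i_H$ be a longest path from the root, and put $\ell=\lceil(H+1)/2\rceil$. Remove the link from $i_{\ell-1}$ to $i_\ell$. The part rooted at $o$ has $N_1\ge\ell$ nodes and height $H_1\le H$. The part rooted at $i_\ell$ has $N_2\ge H+1-\ell$ nodes and height $H_2=H-\ell$.

Let $Z_1,Z_2$ be the layouts given by induction, and set
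\[
Z=Z_1\cup Z_2\cup\{(o,k):H_1<k\le H\}\cup\{(i_{H-k},k):H_2<k<H\}.
\]
The last two sets connect the top elements of $Z_1$ and $Z_2$ to $(o,H)$, so $Z$ is a layout. Counting gives
\[
|Z|\le B_R(N_1)+B_R(N_2)+2H+1.
\]
Since $B_R$ is convex, $B_R(x+y)-B_R(x)-B_R(y)$ is nondecreasing in each of $x,y\ge1$. At $(x,y)=(\ell,H+1-\ell)$ it equals $H$ by (\ref{rec}), because $B_R=B$ on $\{1,\cdots,R+1\}$. Hence $B_R(N_1)+B_R(N_2)+H\le B_R(N)$, which completes the induction.
\end{proof}

Write $\mathcal E(t)=\sum_i\sum_{j\in\Nb(i)}E_{ij}(t)$. The next lemma is a version of the Lyapunov argument of \cite{LC,LiuChen,LLC}.

\begin{lem}\label{conv}
Under Assumption \ref{quad}, let $z$ solve (\ref{model}) on $[0,t_*)$ with $W(t)=c(t)L$, where $c$ is continuous, nonnegative and nondecreasing.
\begin{enumerate}
\item[(i)] If $t_*<\infty$, then $z$ is bounded.
\item[(ii)] Suppose that $t_*=\infty$, and that $c$ is bounded if and only if $\int_0^\infty\mathcal E<\infty$. Then $c$ is bounded and $z^i-z^j\to0$ for all $i,j$.
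\end{enumerate}
\end{lem}

\begin{proof}
Write $|x|_*^2=x^TP\Gamma x$. For any $\zeta\in\mathbb R^n$,
\[
2[z^i-\zeta]^TP\Gamma[z^j-z^i]=|z^j-\zeta|_*^2-|z^i-\zeta|_*^2-E_{ij}.
\]
Multiply by $\theta_il_{ij}$ and sum over the links. Since $\theta^TL=0$, the first two terms cancel, and
\begin{equation}\label{ident}
\sum_{i\ne j}\theta_il_{ij}[z^i-\zeta]^TP\Gamma[z^j-z^i]
=-\frac12\sum_{i\ne j}\theta_il_{ij}E_{ij}\le-\beta\mathcal E
\end{equation}
for a constant $\beta>0$. With $\zeta=0$, Assumption \ref{quad} shows that $V_0=\sum_i\theta_i(z^i)^TPz^i$ satisfies $\dot V_0\le M(1+V_0)$ for a constant $M$. This proves (i).

For (ii), put $\bar z=\sum_i\theta_iz^i$ and $V=\frac12\sum_i\theta_i[z^i-\bar z]^TP[z^i-\bar z]$. The Cauchy--Schwarz inequality along a path gives $E_{ij}\le m\mathcal E$ for every pair $i,j$. Therefore
\[
\sum_i\theta_i|z^i-\bar z|_*^2=\frac12\sum_{i,j}\theta_i\theta_jE_{ij}\le m\mathcal E.
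\]
Using $\sum_i\theta_i[z^i-\bar z]=0$, Assumption \ref{quad} and (\ref{ident}), we get, for some $\alpha>0$,
\begin{align*}
\dot V&\le\sum_i\theta_i[z^i-\bar z]^TP[\F(z^i)-\F(\bar z)]-\beta c(t)\mathcal E\\
&\le-\alpha V+[m\kappa-\beta c(t)]\mathcal E.
\end{align*}
If $c$ were unbounded, then eventually $\dot V\le-\mathcal E$. This would give $\int_0^\infty\mathcal E<\infty$, contrary to the hypothesis. So $c$ is bounded and $\mathcal E$ is integrable. Now $\dot V\le-\alpha V+m\kappa\mathcal E$ implies $V\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
The order is $|Z|+m-1$, so its bound follows from Lemma \ref{layout}.

By downward induction on $k$, all $x_{i,k}$ of level $k$ equal one function $\gamma_k$, where
\[
\dot\gamma_R=U_o,\qquad\dot\gamma_k=\gamma_{k+1}-\gamma_k\quad(k<R),\qquad\gamma_k(0)=1.
\]
Thus $W(t)=c(t)L$ with $c=\gamma_0$, and $\theta^TW(t)=0$.

The filter $\phi\mapsto\int_0^t\mathrm e^{-(t-s)}\phi(s)\,ds$ sends $U_i$ to $v_i$, and $\dot\gamma_{k+1}$ to $\dot\gamma_k$. It preserves nonnegativity, so $c$ is nondecreasing. By Lemma \ref{conv}(i), $z$ cannot escape in finite time. Neither can the states of (\ref{new}), which solve linear equations driven by the $E_{ij}$.

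The filter also preserves the integral over $[0,\infty)$ of a nonnegative function. Each $E_{ij}$ reaches $U_o$ along exactly one path, so
\[
\lim_{t\to\infty}c(t)=1+\int_0^\infty\mathcal E(t)\,dt,
\]
whether finite or not. Lemma \ref{conv}(ii) finishes the proof.
\end{proof}

\begin{rem}
Algorithm (\ref{new}) does not use $\theta$, $\kappa$ or $\eta$. Its two trees and its layout must be computed from the graph beforehand, as $\theta$ must be in (\ref{LLC}). The bound concerns the total order; some nodes store more states than others.
\end{rem}

For $\Gamma=I_n$, let $d^*(L)$ be the least order of an analytic algorithm that is admissible for every smooth globally Lipschitz $\F$.

\begin{col}
(i) On the directed ring with any positive weights,
\[
B(m)\le d^*(L)\le B(m)+2m-1.
\]
The upper bound holds on every strongly connected network.

(ii) Let $1\le R\le m-1$ be an integer. Over strongly connected networks with $m$ nodes and radius at most $R$,
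\[
(m-1)(\log_2R-2)\le\max_Ld^*(L)\le m(\log_2R+3).
\]
\end{col}

\begin{proof}
Part (i) combines Theorems \ref{lower} and \ref{upper}, with $P=I_n$. The upper bound in (ii) follows from $B_R(m)\le(m-1)(\log_2R+1)$.

The lower bound is trivial for $R\le4$. Otherwise, divide $m-1$ nodes into $k=\lceil(m-1)/R\rceil$ groups whose sizes differ by at most one. Each size $q$ lies in $[R/2,R]$. Indeed, $q=R$ if $k=1$, and for $k\ge2$ the mean size is at least $((k-1)R+1)/k\ge(R+1)/2$. Arrange each group on a directed cycle through the remaining node. The radius is at most $R$, and the groups are disjoint one-way chains. By Theorem \ref{lower}, each carries at least $B(q)\ge q(\log_2R-2)$ states.
\end{proof}

\section{Smooth periodic algorithms}

Analyticity was used in Theorem \ref{lower} to exclude dead time between a perturbation and the response of the weights. A smooth law with a common clock can introduce dead time: it distributes an increment while the weights are frozen, and then applies it everywhere at once.

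\begin{thm}\label{smooth}
On every strongly connected network, there is a smooth time-periodic algorithm of order $3m$ that is admissible for every $\F$ satisfying Assumption \ref{quad}.
\end{thm}

\begin{proof}
Use the two trees of the previous section, and let $k(i)$ be the depth of $i$ in the first. Put $T=2R+2$. For $k=0,\cdots,T-1$, let $\chi_k\ge0$ be smooth and $T$-periodic, with its restriction to $[0,T]$ supported in the slot $(k,k+1)$ and of integral one. With $U_i$ as in (\ref{U}), consider
\[
\left\{\begin{array}{ll}
\dot v_i=-v_i+U_i,& i=1,\cdots,m,\\
\dot x_o=\chi_0(t)[v_o-x_o],\\
\dot x_i=[\chi_{k(i)}(t)-\chi_{T-k(i)}(t)]\,x_{\mathrm{par}(i)},\quad& i\ne o,\\
\dot c_i=\chi_{R+1}(t)\,x_i,\quad w_{ij}=l_{ij}c_i,& i=1,\cdots,m,
\end{array}\right.
\]
where $v_i(0)=x_i(0)=0$ and $c_i(0)=1$.

In each period, $x_o\ge0$ changes only in slot $0$. Slots $1,\cdots,R$ copy its value down the tree. In slot $R+1$, all $c_i$ grow at the same rate. The remaining slots return the copies to zero in reverse order, as in reversible computation \cite{Bennett}. Hence all $c_i$ equal one nondecreasing function $c$, and $W(t)=c(t)L$. As in Theorem \ref{upper}, the solution is global and $\int_0^\infty v_o=\int_0^\infty\mathcal E$.

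Let $X_s$ be the value copied in period $s\ge0$, put $X_{-1}=0$, and let $J_s=\int_{sT}^{sT+1}\chi_0v_o$. Then $\lim_{t\to\infty}c(t)=1+\sum_sX_s$, and variation of constants gives
\[
\mathrm e^{-1}J_s\le X_s-\mathrm e^{-1}X_{s-1}\le J_s.
\]
So $c$ is bounded if and only if $\sum_sJ_s<\infty$. Clearly $\sum_sJ_s\le(\max\chi_0)\int_0^\infty v_o$. Conversely, $\dot v_o\ge-v_o$ gives
\[
J_s\ge\frac{\mathrm e^{-T-1}}{T}\int_{(s-1)T}^{sT}v_o(t)\,dt,\qquad s\ge1.
\]
Thus $c$ is bounded if and only if $\mathcal E$ is integrable, and Lemma \ref{conv}(ii) applies.
\end{proof}

\section{Conclusions}

The invariance of the left eigenvector proposed in \cite{LLC} can be maintained on every strongly connected network without opening reverse links. For analytic algorithms that handle all smooth globally Lipschitz node dynamics with identity inner coupling, its worst-case cost is $m\log_2m+O(m)$ states, and the directed ring is extremal up to two states per node. In particular, no such algorithm works on all networks with a bounded number of states per link. The lower bound concerns exact invariance, and it does not extend to smooth clocked laws. We have not determined the exact linear term, or the cost of preserving the eigenvector only approximately.

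\begin{thebibliography}{99}

\bibitem{LC} W. Lu, T. Chen, New approach to synchronization analysis of linearly coupled ordinary differential systems, Physica D 213 (2006) 214--230.

\bibitem{LiuChen} X. Liu, T. Chen, Network synchronization with an adaptive coupling strength, arXiv:math/0610580.

\bibitem{LLC} W. Lu, X. Liu, T. Chen, Adaptive algorithms for synchronization, consensus of multi-agents and anti-synchronization of direct complex networks, arXiv:2007.14635.

\bibitem{Li} Z. Li, G. Wen, Z. Duan, W. Ren, Designing fully distributed consensus protocols for linear multi-agent systems with directed graphs, arXiv:1312.7377.

\bibitem{Rikos} A. I. Rikos, Distributed weight balancing in directed topologies, arXiv:1812.04431.

\bibitem{Lessard} L. Lessard, M. Kristalny, A. Rantzer, On structured realizability and stabilizability of linear systems, arXiv:1212.1839.

\bibitem{Yuan} Y. Yuan, K. Glover, J. Gon\c{c}alves, On minimal realisations of dynamical structure functions, arXiv:1409.0072.

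\bibitem{Knuth} D. E. Knuth, The Art of Computer Programming, Vol. 3: Sorting and Searching, 2nd ed., Addison-Wesley, 1998.

\bibitem{SM} L. M. Silverman, H. E. Meadows, Controllability and observability in time-variable linear systems, SIAM J. Control 5 (1967) 64--73.

\bibitem{Kailath} T. Kailath, Linear Systems, Prentice-Hall, 1980.

\bibitem{Charikar} M. Charikar, J. Kleinberg, R. Kumar, S. Rajagopalan, A. Sahai, A. Tomkins, Minimizing wirelength in zero and bounded skew clock trees, SIAM J. Discrete Math. 17 (2004) 582--595.

\bibitem{Rao} S. K. Rao, P. Sadayappan, F. K. Hwang, P. W. Shor, The rectilinear Steiner arborescence problem, Algorithmica 7 (1992) 277--288.

\bibitem{Bennett} C. H. Bennett, Logical reversibility of computation, IBM J. Res. Develop. 17 (1973) 525--532.

\end{thebibliography}

\end{document}
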